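# What causal forests split on: back-door paths and the price of not centering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The splitting rule of causal forests is designed to detect treatment effect heterogeneity, while confounding is left to a preliminary local centering step. We show that the rule also finds and removes confounding by itself. For smooth models with dependent inputs, at nondegenerate points and below a fixed initial grid, an uncentered tree splits on all effect modifiers, blocks every back-door path, and uses no other variable. With $q$ modifiers and $\kappa$ disjoint paths, the error is at most $n^{-1/(2+q+\kappa/2)}$ up to logarithms, whatever the number of inputs. When all paths bias in the same direction, this rate is sharp, and overlapping paths cost at most four times as much as a smallest adjustment set. Centering the treatment removes $\kappa$ from the rate, whereas centering only the outcome can make the rate polynomially worse. Finally, we derive the limit of split frequencies: a pure confounder receives about 83% of the splits of a true modifier, regardless of their strengths.

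## 1 Introduction

### 1.1 Context and Objectives

Causal forests (Wager and Athey, 2018; Athey et al., 2019) are widely used to estimate heterogeneous treatment effects, and to search for the variables behind them. Bénard and Josse (2023) show that, after local centering, confounders that do not modify the effect can be dropped from the forest. They build a consistent importance measure on this fact, and observe that counting splits can give misleading rankings.

These analyses obtain consistency from forced random splits, and make no use of the splitting criterion. Therefore, they do not tell which variables a causal forest selects, nor how much local centering gains. Centering is supported by orthogonality arguments (Robinson, 1988; Nie and Wager, 2021) and by simulations, where centering the treatment matters most (Dandl et al., 2024). Recent proposals change the criterion to account for confounding (Ihlo and Behr, 2026; Yi and Bradic, 2026). Greedy splits are better understood for regression (Scornet et al., 2015; Chi et al., 2022). In particular, their tendency to balance the relevant variables appears in Biau (2012) and Mei et al. (2026). To our knowledge, the behavior of the standard causal criterion under confounding has not been characterized.

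**Contributions.** Our main result is that this criterion carries out the back-door adjustment of Pearl (1995), without being given any graph. In Section 2, we expand the confounding bias of a small cell as a sum over back-door paths. We then show that the gain of a split on a variable measures the bias carried by the paths through that variable. In Section 3, we deduce the variables selected by the trees, upper and lower bounds on the error, the limit of split frequencies, and the effect of local centering. Section 4 gives two examples. All proofs are in Appendix A.

### 1.2 Definitions

We observe $n$ independent copies of $(\mathbf X,W,Y)$. The input $\mathbf X\in[0,1]^p$ has density $f$, the treatment $W$ is binary, and $Y=Y(W)$ is the observed potential outcome. The dimension $p$ is fixed. Let
$$\mu(\mathbf X)=\mathbb E[Y(0)\mid \mathbf X],\qquad \tau(\mathbf X)=\mathbb E[Y(1)-Y(0)\mid \mathbf X],\qquad \pi(\mathbf X)=\mathbb E[W\mid \mathbf X],$$
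and write $m=\mu+\tau\pi$ and $v=\pi(1-\pi)$.

**Assumption 1.** The pair $(Y(0),Y(1))$ is independent of $W$ given $\mathbf X$.

**Assumption 2.** The outcome is bounded. The functions $f,\pi,\mu,\tau$ are infinitely differentiable on $[0,1]^p$, with $f>0$ and $0<\pi<1$. The set of modifiers $\mathcal H=\{j:\partial_j\tau\not\equiv0\}$ has size $q\ge1$.

The forest is fit to $\tilde W=W-\hat\pi(\mathbf X)$ and $\tilde Y=Y-\hat m(\mathbf X)$. Except in Theorem 5, $\hat\pi$ and $\hat m$ are fixed, infinitely differentiable functions. This covers exact, partial, and misspecified centering. What remains of the propensity and of the baseline is
$$a=\pi-\hat\pi,\qquad g=m-\hat m-\tau a. \tag{1}$$
The *uncentered* forest has $\hat\pi=\hat m=0$, so that $a=\pi$ and $g=\mu$.

A rectangle $A$ has side lengths $h_j=h_j(A)$ and volume $|A|$. We set $h_P=\prod_{j\in P}h_j$. The symbols $\mathbb E_A$, $\mathbb V_A$, and $\mathrm{Cov}_A$ denote moments given $\mathbf X\in A$.

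## 2 Back-Door Paths and the Splitting Criterion

### 2.1 Theoretical Definition

Confounding may come from a variable involved in both $a$ and $g$, or from a chain of dependent variables that links the two functions.

**Definition 1.** A set of variables disjoint from $\mathcal H$ *connects* if it contains distinct $j_1,\dots,j_r$, with $r\ge1$, such that no factor of
$$\omega=12^{-r}\;\partial_{j_1}a\;\Big(\prod_{l=1}^{r-1}\partial_{j_l}\partial_{j_{l+1}}\log f\Big)\;\partial_{j_r}g \tag{2}$$
is identically zero. A *back-door path* is an inclusion-minimal connecting set $P$. Its *strength* $\omega_P(\mathbf x)$ is given by (2).

By minimality, within a path only $j_1$ enters $a$, only $j_r$ enters $g$, and only consecutive variables interact in $\log f$. In particular, the ordering is unique. A path with one variable is an ordinary confounder.

Let $\mathcal P$ be the set of paths and $\mathcal B$ their union. Let $\kappa$ be the smallest size of a set of variables that meets every path. Such sets are enough for adjustment.

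**Proposition 1.** Consider the paths of the uncentered problem. If $S$ contains $\mathcal H$ and meets every path, then
$$\tau(\mathbf X)=\mathbb E[Y\mid \mathbf X^{(S)},W=1]-\mathbb E[Y\mid \mathbf X^{(S)},W=0].$$

We define the bias scale of a rectangle, and the bias carried by variable $j$, as
$$\mathcal E(A)=\max\Big\{\max_{j\in\mathcal H}h_j,\ \max_{P\in\mathcal P}h_P^2\Big\},\qquad \beta_j=\sum_{P\ni j}\omega_P(\mathbf x)\,h_P^2 .$$

**Definition 2.** A point $\mathbf x$ is *regular* if $\partial_j\tau(\mathbf x)\neq0$ for all $j\in\mathcal H$ and, when $\mathcal P\neq\emptyset$,
$$\liminf_{h_1,\dots,h_p\downarrow0}\ \frac{\max_j|\beta_j|}{\max_P h_P^2}>0. \tag{3}$$

Condition (3) excludes cancellations that occur at all variables at once.

**Proposition 2.** (i) Condition (3) holds if all strengths are nonzero at $\mathbf x$, and paths that share a variable have strengths of the same sign.

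(ii) The vectors $(\omega_P(\mathbf x))_{P\in\mathcal P}$ that violate (3) form a Lebesgue-null subset of $\mathbb R^{\mathcal P}$.

For analytic models with disjoint paths, almost every point is therefore regular. Part (ii) is relevant when all pairs of inputs interact in $\log f$. Paths then have at most two variables, and their strengths can be varied freely.

### 2.2 Causal Random Forests

Consider a node $A$ with $N_A$ observations. Let $\overline W$ and $\overline Y$ be the means of $\tilde W_i$ and $\tilde Y_i$ in the node, and $\hat\tau_A$ the least squares slope of $\tilde Y_i$ on $\tilde W_i$. Up to a factor that is constant within the node, the gradient criterion of Athey et al. (2019) for a cut into children $L$ and $R$ is
$$\Delta=\sum_{A'\in\{L,R\}}\frac1{N_{A'}}\Big(\sum_{\mathbf X_i\in A'}\rho_i\Big)^2,\qquad \rho_i=(\tilde W_i-\overline W)\big(\tilde Y_i-\overline Y-\hat\tau_A(\tilde W_i-\overline W)\big). \tag{4}$$

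**Specification 1.** The number of trees $M$ is bounded by a fixed power of $n$. Each tree draws two disjoint subsamples of size $\lfloor n/4\rfloor$, one for splitting and one for estimation. It starts from the regular grid of $b^p$ cubes, where $b$ does not depend on $n$. A cut is admissible if each child keeps at least a fraction $\gamma\in(0,1/8)$ of the observations. At each node, $\Delta$ is maximized over all variables and admissible cuts, and the node is split if the maximum exceeds $\log^2n$.

The grid takes the place of the forced random splits of the usual theory, and all later splits are greedy. Without some such device, the criterion can be blind. For example, if $\mathbf X$ is uniform and $\pi,\mu,\tau$ are 1-periodic functions of $x^{(1)}+x^{(2)}$, its population version vanishes at the root. The stopping rule retains the top part of the fully grown tree, and requires no knowledge of $q$ or $\kappa$.

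We consider two aggregations. The average $\bar\tau_{M,n}(\mathbf x)$ is the mean over trees of the estimation-sample slope in the leaf of $\mathbf x$, as in Wager and Athey (2018). The weighted estimate $\tau_{M,n}(\mathbf x)$ is the slope under the equal mixture of the empirical distributions of these leaves, as in Athey et al. (2019) and Bénard and Josse (2023).

**Conventions.** Assumptions 1 and 2 hold throughout. We fix a nonempty compact set $K$ of regular points, and let $K_b$ be the union of the grid cubes that meet it. The constants $c,C>0$, and those hidden in $O(\cdot)$ and $\asymp$, do not depend on $n$, $b$, the tree, the node, or $\mathbf x$. A subscript $b$ allows dependence on $b$. A statement holds *with high probability* if, for every large enough fixed $b$, it has probability at least $1-1/n$ for all large $n$.

### 2.3 Expansion of the Criterion

The first step is a nonparametric, local version of the path decomposition of Gaussian covariances (Jones and West, 2005).

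**Proposition 3.** Let $A$ have sides at most $1/b$, and let $\mathbf x\in A$. For every rectangle $A'\subset A$,
$$\mathrm{Cov}_{A'}[a(\mathbf X),g(\mathbf X)]=\sum_{P\in\mathcal P}\omega_P(\mathbf x)\,h_P(A')^2+O(\mathcal E(A)/b).$$

Next, define the noise scale $\zeta(A)=\log n/\sqrt{n|A|}$, and
$$\begin{aligned}
G_j&=\tfrac14\,v(\mathbf x)\,|\partial_j\tau(\mathbf x)|\,h_j,&\varphi_j(t)&=2\sqrt{t(1-t)},&&j\in\mathcal H,\\
G_j&=\tfrac12\,|\beta_j|,&\varphi_j(t)&=4\,|1-2t|\sqrt{t(1-t)},&&j\notin\mathcal H.
\end{aligned}$$
Both profiles have maximum 1. The first attains it at $1/2$, and the second at $t_\star=(2-\sqrt2)/4\approx0.146$ and $1-t_\star$.

**Proposition 4.** With high probability, the following holds for every tree, every rectangle $A$ with sides at most $1/b$ and $\zeta(A)\le1$, and every $\mathbf x\in A$. Any admissible cut on variable $j$ has a relative position $t\in[\gamma/2,1-\gamma/2]$, and satisfies
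$$\sqrt{\Delta/N_A}=G_j\,\varphi_j(t)+O\big((\mathcal E(A)+\zeta(A))/b\big). \tag{5}$$
Moreover, the cuts at $1/2$ and $t_\star$ are admissible.

A central cut on a confounder leaves the same bias in both children, and has no gain at leading order. An off-center cut leaves different biases, which the criterion reads as heterogeneity. This is how the tree detects confounding.

## 3 Theoretical Properties

All forests in this section follow Specification 1. We write
$$\epsilon_n(k)=\Big(\frac{\log^2n}{n}\Big)^{1/(2+q+k/2)} .$$
The paths have a *common sign* if, at each point of $K$, all strengths have the same sign. Without centering, this holds for instance when $\pi$ and $\mu$ are nondecreasing and the mixed derivatives of $\log f$ are nonnegative. We let $\bar\kappa$ be any of the following values that applies:
$$\bar\kappa=\kappa\ \text{ for pairwise disjoint paths},\qquad \bar\kappa=4\kappa\ \text{ for a common sign},\qquad \bar\kappa=|\mathcal B|\ \text{ in all cases}.$$

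**Theorem 1.** With high probability, the following holds for every tree and every $\mathbf x\in K_b$. Let $S$ be the set of variables split between the grid cube of $\mathbf x$ and its leaf $A$.

(i) We have $\mathcal H\subset S\subset\mathcal H\cup\mathcal B$, and $S$ meets every back-door path.

(ii) Modifiers are cut at relative position $1/2$, and other variables at $t_\star$ or $1-t_\star$, up to $O(b^{-1/2})$.

(iii) We have $c_b\,\epsilon_n(\kappa)\le\mathcal E(A)\le C_b\,\epsilon_n(\bar\kappa)$. Moreover, $h_j\asymp_b\mathcal E(A)$ for $j\in\mathcal H$, and $h_P\asymp_b\sqrt{\mathcal E(A)}$ for each path $P$ disjoint from the others.

By Proposition 1, each such branch of an uncentered tree selects a valid adjustment set. Other predictors of the treatment or of the outcome are never split, however strong they are, unless they lie on a path. The rate of convergence follows from the shape of the leaves.

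**Theorem 2.** With high probability,
$$\sup_{\mathbf x\in K_b}|\bar\tau_{M,n}(\mathbf x)-\tau(\mathbf x)|\le C_b\,\epsilon_n(\bar\kappa).$$
If every path has a single variable, the same bound holds for $\tau_{M,n}$.

A modifier thus costs one dimension, and a path disjoint from the others costs half a dimension, whatever its length. With a common sign, the exponent is controlled by the *smallest* set that meets all paths, even if $\mathcal B$ is much larger. The next theorem shows that the cost $\kappa/2$ is real.

**Theorem 3.** Assume that $\mathcal P\ne\emptyset$ and that the paths have a common sign.

(i) With high probability, $\int_{K_b}|\bar\tau_{M,n}-\tau|\ge c_b\,\epsilon_n(\kappa)$.

(ii) Consider the uncentered problem, with $\mathbb V[Y\mid\mathbf X,W]\ge\sigma^2>0$ and $b$ large enough. Partition the cubes of $K_b$ into rectangles of volume at least $1/n$, by any rule independent of an estimation sample of size $n$. Let $\check\tau_n$ be the difference of treated and control means in each rectangle, with any convention when a group is empty. Then, for large $n$,
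$$\mathbb E\int_{K_b}(\check\tau_n-\tau)^2\ge c_b\,n^{-2/(2+q+\kappa/2)}.$$

For disjoint paths with a common sign, the error of $\bar\tau_{M,n}$ is therefore of exact order $\epsilon_n(\kappa)$. In this case, a single uncentered gradient tree is within logarithms of the best partition in (ii), even one chosen with full knowledge of the model.

We now turn to split frequencies. Let $F_j$ be the sum of $N_A$ over all trees and all nodes $A\subset K_b$ that are split on $j$. This count uses all depths, whereas the default importance of the `grf` package uses only the first levels. Let $\mathrm{Ent}(t)=-t\log t-(1-t)\log(1-t)$.

**Theorem 4.** With high probability, $F_k=0$ for all $k\notin\mathcal H\cup\mathcal B$. Moreover, for $j,j'\in\mathcal H$ and each path $P$ disjoint from the others,
$$\frac{F_{j'}}{F_j}=1+O(b^{-1/2}),\qquad \frac{\sum_{k\in P}F_k}{F_j}=\frac{\log2}{2\,\mathrm{Ent}(t_\star)}+O(b^{-1/2}),$$
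where $\log 2/(2\,\mathrm{Ent}(t_\star))\approx0.832$.

Finally, we allow the centering functions to be estimated, with no smoothness requirement.

**Theorem 5.** Let $\hat\pi$ and $\hat m$ be fit on independent data, on which we condition. Suppose that $\|\hat\pi-\pi\|_\infty\le r_n$ and $\|\hat m-m\|_\infty\le r_n'$, where $r'_n$ is bounded and $r_n(r_n+r_n')=o(\epsilon_n(0))$. Let $K$ be a compact set where $\partial_j\tau\ne0$ for all $j\in\mathcal H$.

Then, with high probability, every branch in $K_b$ splits exactly on the variables of $\mathcal H$, and both $\bar\tau_{M,n}$ and $\tau_{M,n}$ are within $C_b\,\epsilon_n(0)$ of $\tau$ on $K_b$. The same holds for the forest retrained on the centered data without a variable $j\notin\mathcal H$.

A single centered forest therefore identifies $\mathcal H$. In addition, when a variable outside $\mathcal H$ is dropped, the squared difference between the initial and retrained forests is $O_b(\epsilon_n(0)^2)$ on $K_b$.

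## 4 Examples

**Example 1.** Let $\mathbf X$ be uniform with $p\ge8$, and let $\psi$ be any smooth function. Take
$$\tau=1+x^{(1)},\qquad \pi=\tfrac18\big(1+x^{(2)}+\dots+x^{(7)}\big),\qquad \mu=x^{(2)}+x^{(3)}+\psi(x^{(8)},\dots,x^{(p)}).$$
Variables 2 and 3 are confounders, and variables 4 to 7 affect only the treatment. We compare exact centerings below. In each case all points are regular, and rates are given up to logarithms.

| Centered | $a$ | $g$ | Variables split | Error of $\bar\tau_{M,n}$ |
|---|---|---|---|---|
| neither | $\pi$ | $\mu$ | 1, 2, 3 | of order $n^{-1/4}$ |
| outcome only | $\pi$ | $-\tau\pi$ | 1 to 7 | of order $n^{-1/6}$ |
| treatment only | $0$ | $m$ | 1 | at most $n^{-1/3}$ |
| both | $0$ | $0$ | 1 | at most $n^{-1/3}$ |

Centering only the outcome turns every predictor of the treatment into a confounder. The table is in line with the empirical finding of Dandl et al. (2024) that centering the treatment is the essential step.

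**Example 2.** Let $\tau=x^{(1)}$. Let $\pi$ depend on a set $I$ of twenty variables and $\mu$ on a disjoint set $J$ of twenty variables, both with positive partial derivatives. Suppose that $1,2\notin I\cup J$ and
$$f(\mathbf x)\propto\exp\Big(x^{(2)}\sum_{j\in I\cup J}x^{(j)}\Big).$$
Variable 2 enters none of $\pi$, $\mu$, and $\tau$. However, all 400 uncentered paths go through it, so $\kappa=1$.

In a grid cube, $G_j\le(1-c)G_2$ for all $j\in I\cup J$, and splits on variables 1 and 2 preserve these ratios. By inequality (9) of the appendix, only variables 1 and 2 are ever split. The volume bound in the proof of Theorem 1 then holds with $\bar\kappa=1$, and the error of $\bar\tau_{M,n}$ has exact order $(\log^2n/n)^{2/7}$. The forest has found the one variable that removes all confounding.

## 5 Conclusion

The gradient criterion of causal forests selects both the effect modifiers and an adjustment set. Without centering, each disjoint back-door path adds half a dimension to the problem, and accurate centering of the treatment removes this cost.

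These asymptotic results suggest three guidelines. First, the outcome should not be centered unless the treatment is too. Second, the splits of an uncentered or poorly centered forest should not be read as evidence of heterogeneity. Third, even with good centering, counts over all depths identify the modifiers but do not rank them, so a measure such as that of Bénard and Josse (2023) is still needed.

Several questions remain open. For overlapping paths, we bracket the exponent but do not determine it in general. We do not treat irregular points, feature subsampling, or fully grown trees. Finally, for paths with several variables, our error bound covers only the average of trees. Different trees may block a path at different variables, and pooling their leaves need not preserve the adjustment.

## A Proofs of Propositions 1–4 and Theorems 1–5

**Proof of Proposition 1.** We first prove a separation property, valid for any centering. Let $T$ be disjoint from $\mathcal H$ and contain no path. Freeze the coordinates outside $T$, and restrict the others to any box. We claim that $a(\mathbf X)$ and $g(\mathbf X)$ are then independent.

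Join $j$ and $k$ by an edge if $\partial_j\partial_k\log f\not\equiv0$. Let $T_1$ be the union of the connected components of $T$ that contain a variable entering $a$, and let $T_2=T\setminus T_1$. No edge joins $T_1$ to $T_2$, so the conditional density factorizes over these two blocks. The function $a$ does not depend on $T_2$. Since $T$ does not connect, $g$ does not depend on $T_1$. This proves the claim.

Without centering, take for $T$ the complement of $S$. Then
$$\mathrm{Cov}[W,Y\mid\mathbf X^{(S)}]=\tau(\mathbf X)\,\mathbb V[W\mid\mathbf X^{(S)}]+\mathrm{Cov}[\pi(\mathbf X),\mu(\mathbf X)\mid\mathbf X^{(S)}],$$
and the last term is zero. For binary $W$, the ratio of this covariance to the variance is the stated difference of means. ∎

**Proof of Proposition 2.** In case (i), $|\beta_j|\ge|\omega_P|h_P^2$ whenever $j\in P$, which gives (3).

Part (ii) is a form of the generic nondegeneracy of Kouchnirenko (1976), and we prove it directly. Suppose that the ratio in (3) tends to zero along a sequence, and let $\lambda=\max_Ph_P^2\to0$. Along a subsequence, $h_P^2/\lambda\to w_P$ for every $P$. The set $\mathcal D=\{P:w_P>0\}$ is not empty. Let $V\subset\mathbb R^{\mathcal D}$ be spanned by the vectors $(\mathbf 1_{j\in P})_{P\in\mathcal D}$, for $j=1,\dots,p$. Since $\beta_j/\lambda\to0$, we have $(\omega_Pw_P)_{P\in\mathcal D}\in V^\perp$.

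The vector $(\log h_P^2)_{P\in\mathcal D}$ lies in $V$, and equals $(\log\lambda)\mathbf 1+\log w+o(1)$. Dividing by $\log\lambda$ shows that $\mathbf 1\in V$, and hence $\log w\in V$. After rescaling $w$, we may assume that $\log w\in V\cap\mathbf 1^\perp$. Thus $(\omega_P)_{P\in\mathcal D}$ lies in the image of $V^\perp\times(V\cap\mathbf 1^\perp)$ under the smooth map $(k,u)\mapsto(k_Pe^{-u_P})_P$. The domain has dimension $|\mathcal D|-1$, so the image is null. There are finitely many sets $\mathcal D$. ∎

**Proof of Proposition 3.** Let $\mathbf U$ be uniform on $[-1/2,1/2]^p$. Let $\Gamma(\mathbf z,h)$ be the covariance of $a$ and $g$ at the point $(z^{(j)}+h_jU_j)_j$, under the law of $\mathbf U$ reweighted by $f$ at this point. This is the required covariance when $\mathbf z$ and $h$ are the center and sides of $A'$. The definition extends to zero and negative $h_j$. The function $\Gamma$ is even in each $h_j$, and each of its derivatives is bounded.

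Let $h^{T}$ be $h$ with the coordinates outside $T$ set to zero. By inclusion–exclusion,
$$\Gamma(\mathbf z,h)=\sum_T\Gamma_T,\qquad\Gamma_T=\sum_{T'\subset T}(-1)^{|T\setminus T'|}\,\Gamma(\mathbf z,h^{T'}).$$
An even smooth function satisfies $\phi(u)-\phi(0)=u^2\int_0^1(1-s)\phi''(su)\,ds$. Applying this in each variable of $T$ gives
$$\Gamma_T=h_T^2\,\big(k_T(\mathbf z)+O(1/b)\big),\qquad k_T(\mathbf z)=\lim_{h\to0}\Gamma_T/h_T^2,$$
with $k_T$ bounded.

If $T$ meets $\mathcal H$ or strictly contains a path, this term is $O(\mathcal E(A)/b)$. If $T$ is disjoint from $\mathcal H$ and contains no path, it vanishes by the separation property. It remains to show that $k_P=\omega_P$ for each path $P$, since $\omega_P(\mathbf z)=\omega_P(\mathbf x)+O(1/b)$.

Let $P=(j_1,\dots,j_r)$. By minimality, $\Gamma_P=\Gamma(\mathbf z,h^P)$. Take $h_j=\eta\to0$ for all $j\in P$, and write $U_l$ for the coordinate of $\mathbf U$ attached to $j_l$. Only consecutive variables of $P$ interact. Hence, with the other coordinates frozen, $\log f$ is a sum of univariate functions and of terms
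$$w_l(U_l,U_{l+1})=\eta^2\,\partial_{j_l}\partial_{j_{l+1}}\log f(\mathbf z)\,U_lU_{l+1}+O(\eta^3),\qquad l<r.$$
The univariate functions define a product law $\nu_\eta$, whose density tends uniformly to 1.

We now duplicate the variables, as in Ginibre (1970). With primes denoting an independent copy,
$$\Gamma_P=\frac{1+o(1)}2\,\mathbb E_{\nu_\eta\otimes\nu_\eta}\Big[(a-a')(g-g')\prod_{l<r}(1+\xi_l)\Big],\qquad\xi_l=e^{w_l+w_l'}-1 .$$
Expand the product. If a term omits $\xi_l$, exchanging $(U_1,\dots,U_l)$ with its copy changes the sign of $a-a'$ and preserves all other factors. Such a term has mean zero, so only $\prod_l\xi_l$ contributes. Therefore,
$$\eta^{-2r}\,\Gamma_P\longrightarrow12^r\omega_P(\mathbf z)\cdot\frac12\,\mathbb E\Big[(U_1-U_1')(U_r-U_r')\prod_{l<r}(U_lU_{l+1}+U_l'U_{l+1}')\Big],$$
where all variables are now independent and uniform. Integrating over $(U_1,U_1')$ replaces $(U_1-U'_1)(U_1U_2+U_1'U_2')$ by $(U_2-U_2')/12$. By iteration, half the expectation equals $12^{-r}$. Thus $k_P=\omega_P$. ∎

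**Proof of Proposition 4.**

*Population criterion.* Let $Z=\tilde Y-\tau(\mathbf x)\tilde W$ and $\Psi(A')=\mathrm{Cov}_{A'}[\tilde W,Z]$. Given $\mathbf X$, the variables $\tilde W$ and $Z$ have means $a$ and $g+(\tau-\tau(\mathbf x))a$, and covariance $v\,(\tau-\tau(\mathbf x))$. Hence,
$$\Psi(A')=\mathbb E_{A'}[v\,(\tau-\tau(\mathbf x))]+\mathrm{Cov}_{A'}[a,g]+\mathrm{Cov}_{A'}[a,(\tau-\tau(\mathbf x))a]. \tag{6}$$
On $A$, we have $\tau-\tau(\mathbf x)=O(\mathcal E)$, where $\mathcal E=\mathcal E(A)$, and the functions $a,v,f$ oscillate by $O(1/b)$. Let $A'\subset A$ have center $\mathbf z'$. Taylor's formula and Proposition 3 give
$$\Psi(A')=v(\mathbf x)\sum_{j\in\mathcal H}\partial_j\tau(\mathbf x)\,(z'^{(j)}-x^{(j)})+\sum_P\omega_P(\mathbf x)h_P(A')^2+O(\mathcal E/b). \tag{7}$$
The population slope $\tau_A$ satisfies $\tau_A-\tau(\mathbf x)=\Psi(A)/\mathbb V_A[\tilde W]=O(\mathcal E)$. The population version of $\rho_i$ is
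$$\rho=(\tilde W-\mathbb E_A\tilde W)(Z-\mathbb E_AZ)-(\tau_A-\tau(\mathbf x))(\tilde W-\mathbb E_A\tilde W)^2 .$$

Consider a cut on $j$ at $t\in[\gamma/2,1-\gamma/2]$. The children have conditional probabilities $p_L=t+O(1/b)$ and $p_R=1-p_L$. In each child, $(\tilde W-\mathbb E_A\tilde W)^2$ has mean $v(\mathbf x)+O(1/b)$. Set $D=(\mathbb E_L\tilde W-\mathbb E_R\tilde W)(\mathbb E_LZ-\mathbb E_RZ)$. Then
$$\begin{aligned}
\mathbb E_L\rho-\mathbb E_R\rho&=\Psi(L)-\Psi(R)+(p_R-p_L)D+O(\mathcal E/b),\\
p_Lp_R\,D&=\Psi(A)-p_L\Psi(L)-p_R\Psi(R),
\end{aligned} \tag{8}$$
where the second line is the law of total covariance. We evaluate (8) with (7), up to errors $O(\mathcal E/b)$.

- If $j\in\mathcal H$, then $\Psi(L)-\Psi(R)=-v(\mathbf x)\partial_j\tau(\mathbf x)h_j/2$ and $D=0$.
- If $j\notin\mathcal H$, then $\Psi(A)-\Psi(L)=(1-t^2)\beta_j$ and $\Psi(A)-\Psi(R)=(1-(1-t)^2)\beta_j$. Thus $\Psi(L)-\Psi(R)=(2t-1)\beta_j$ and $D=3\beta_j$, which gives $\mathbb E_L\rho-\mathbb E_R\rho=2(1-2t)\beta_j$.

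In both cases, $\sqrt{p_Lp_R}\,|\mathbb E_L\rho-\mathbb E_R\rho|=G_j\varphi_j(t)+O(\mathcal E/b)$.

*Sampling error.* We use uniform concentration over rectangles, in the spirit of Wager and Walther (2015). Let $\phi$ be the positive or negative part of one of $1,\tilde W,\tilde Y,\tilde W\tilde Y,\tilde W^2$. Apply Bernstein's inequality to $\phi\mathbf 1_{\mathbf X\in A'}$, for each of the $2M$ subsamples and each rectangle $A'$ with corners on the grid of mesh $1/n$. There are polynomially many such choices. With probability at least $1-1/n$, all these empirical means are within
$$C\big(\sqrt{|A'|\log n/n}+\log n/n\big)$$
of their expectations. Every rectangle lies between two grid rectangles whose volumes differ by $O(1/n)$, so the bound extends to all rectangles. We work on this event from now on.

If $\zeta(A)\le1$, it follows that $N_A\asymp n|A|$ and that, for large $n$, every cut satisfies $N_L/N_A=t+O(1/b)$. Since $\gamma<t_\star$, the statements on admissibility follow. For admissible cuts, the empirical conditional means of the variables $\phi$ in $A$, $L$, and $R$ have errors $O(\zeta(A)/\sqrt{\log n})$.

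Since $\sum_{\mathbf X_i\in A}\rho_i=0$, we have $\Delta/N_A=(N_LN_R/N_A^2)(\bar\rho_L-\bar\rho_R)^2$, where $\bar\rho_L$ and $\bar\rho_R$ are the means in the children. Their difference is a Lipschitz function of the above conditional means, because $\mathbb V_A[\tilde W]\ge\min v>0$. This proves (5) as soon as $\sqrt{\log n}\ge b$. The same argument shows that the estimation-sample slope in $A$ is $\tau_A+O(\zeta(A)/\sqrt{\log n})$. ∎

**Proof of Theorem 1.** The ratio in (3) is Lipschitz in $\mathbf x$, uniformly in $h$. By compactness, there is a compact neighborhood of $K$ in $[0,1]^p$ on which, for all small enough rectangles, this ratio and the $|\partial_j\tau|$, $j\in\mathcal H$, are bounded below. Letting $h_j\to0$ outside a given path shows that each $|\omega_P|$ is bounded below there too. In particular, a common sign on $K$ persists on a small enough neighborhood. For large $b$, this neighborhood contains $K_b$. Thus $\max_jG_j\asymp\mathcal E(A)$ for every $\mathbf x\in K_b$ and every node $A\ni\mathbf x$. We fix $\mathbf x$ and follow its branch.

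*Step 1: the selected cut.* Let $A$ be a node with $\zeta(A)\le1$. By (5), the maximum of $\sqrt{\Delta/N_A}$ is $\max_jG_j+O((\mathcal E+\zeta)/b)$. It is compared with the threshold $\log n/\sqrt{N_A}\asymp\zeta$. For large $b$, we deduce that $\zeta\le C\mathcal E$ if $A$ is split, and that $\mathcal E\le C\zeta$ otherwise.

In the first case, the children satisfy $\zeta\le C/b\le1$, because $\mathcal E\le1/b$. For large $n$, the grid cube satisfies $\zeta\le1$ and is split. By induction, (5) applies along the whole branch. Every selected cut $(j,t)$ therefore satisfies
$$G_j\,\varphi_j(t)\ge(1-C/b)\max_kG_k\ge c\,\mathcal E(A). \tag{9}$$
Since $G_j=0$ outside $\mathcal H\cup\mathcal B$, no such variable is selected. Also, $\varphi_j(t)\ge1-C/b$. The maxima of both profiles are nondegenerate, which proves (ii).

The quantities $\mathcal E$ and $\zeta$ change by bounded factors from a node to its child. At the leaf, we thus have $\mathcal E\asymp\zeta$, that is,
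$$\mathcal E(A)^2\,|A|\asymp\log^2n/n. \tag{10}$$

*Step 2: no side is split too often.* Let $B=\sum_P|\omega_P(\mathbf x)|h_P^2$. Let $\Phi$ be one of the following quantities: $h_j$ with $j\in\mathcal H$; $h_j^2$ with $j\in\mathcal B$; $h_P^2$ with $P$ disjoint from the other paths; or $B$, if $\mathcal P\neq\emptyset$.

Whenever a variable $j$ involved in $\Phi$ is split, (9) gives $\Phi\ge cG_j\ge c\,\mathcal E$. This split multiplies $\Phi$ by at least $\gamma^2/4$. Other splits leave $\Phi$ unchanged, and $\mathcal E$ never increases. Therefore,
$$\Phi\ge c\,\mathcal E\quad\text{at all nodes below the first split involving }\Phi. \tag{11}$$
Before that split, $\Phi\ge c_b$. Hence $\Phi\ge c_b\,\mathcal E$ along the whole branch. This proves the statements on $h_j$ and $h_P$ in (iii).

*Step 3: the volume.* We claim that
$$c_b\,\mathcal E^{\,q+\bar\kappa/2}\le|A|\le\mathcal E^{\,q+\kappa/2}. \tag{12}$$
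By the theorem of Menger (1927), the minimum number of vertices meeting all paths between two vertex sets of a finite graph equals the maximum number of disjoint such paths. There are thus $\kappa$ disjoint back-door paths. Each has $h_P\le\mathcal E^{1/2}$, and the upper bound follows.

For the lower bound, the sides outside $\mathcal H\cup\mathcal B$ equal $1/b$, and $\prod_{j\in\mathcal H}h_j\ge c_b\,\mathcal E^q$. It remains to show that $h_{\mathcal B}\ge c_b\,\mathcal E^{\bar\kappa/2}$. For $\bar\kappa=|\mathcal B|$, and for disjoint paths, this follows from Step 2.

For a common sign, we use the averaging argument of greedy set cover (Johnson, 1974). Some $\kappa$ variables meet all paths, so $\max_k|\beta_k|\ge B/\kappa$. By (9), a selected variable $j\in\mathcal B$ has $|\beta_j|\ge(1-C/b)B/\kappa$. Suppose that the branch keeps a fraction $\theta$ of side $j$. Then $B$ becomes $B'=B-(1-\theta^2)|\beta_j|$, so that
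$$\log(B/B')\ge(1-\theta^2)(1-C/b)/\kappa .$$
By (ii), $\theta\ge t_\star-Cb^{-1/2}$. The function $\log(1/\theta)/(1-\theta^2)$ is decreasing, and its value at $t_\star$ is less than $1.97$. For large $b$, we get $\log(1/\theta)\le2\kappa\log(B/B')$. Summing along the branch gives $h_{\mathcal B}\ge c_bB^{2\kappa}\ge c_b\,\mathcal E^{2\kappa}$. This proves (12).

Combining (10) and (12) completes (iii). In particular, $\mathcal E$ tends to zero at the leaves. A modifier or a path that is never split would keep $\mathcal E\ge b^{-2p}$. This completes (i). ∎

**Proof of Theorem 2.** In the leaf $A$ of $\mathbf x$, the estimated slope is $\tau(\mathbf x)+O(\mathcal E(A)+\zeta(A))$, by the proof of Proposition 4. Since $\zeta(A)\asymp\mathcal E(A)\le C_b\,\epsilon_n(\bar\kappa)$, averaging over trees proves the first claim.

Now let every path have one variable, and write $\epsilon=\epsilon_n(\kappa)$. The difference $\tau_{M,n}(\mathbf x)-\tau(\mathbf x)$ is the covariance of $\tilde W$ and $Z$ under the mixture of leaves, divided by the variance of $\tilde W$ under this mixture. That variance is at least the average within-leaf variance, which is bounded below. The covariance is the average within-leaf covariance, which is $O_b(\epsilon)$, plus the covariance across trees of the leaf means of $\tilde W$ and $Z$.

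All leaves of $\mathbf x$ have the same sides outside $\mathcal H\cup\mathcal B$. Their other sides contain $x^{(j)}$ and have length $O_b(\sqrt\epsilon)$. As in the proof of Proposition 3, $\mathbb E_A\tilde W$ and $\mathbb E_AZ$ are Lipschitz in the center and sides of $A$. Each leaf mean, including its sampling error, therefore varies by $O_b(\sqrt\epsilon)$ across trees. Their covariance is $O_b(\epsilon)$. ∎

**Proof of Theorem 3.** Fix a grid cube $Q\subset K_b$. The common sign is constant on $Q$, and we take it positive without loss of generality. For a rectangle $A\subset Q$, apply (7) with $\mathbf x$ at its center. The Lebesgue average of $\tau$ over $A$ is $\tau(\mathbf x)+O(\mathcal E/b)$, and $\mathbb V_A[\tilde W]\asymp1$. Hence,
$$\frac1{|A|}\int_A(\tau_A-\tau)\ge c\max_Ph_P^2-C\,\mathcal E(A)/b. \tag{13}$$

(i) Above every leaf, some variable of $\mathcal B$ has been split. So (11) with $\Phi=B$ gives $\max_Ph_P^2\ge c\,\mathcal E(A)$, with $c$ independent of $b$. For large $b$, the right side of (13) is at least $c\,\mathcal E(A)$. The sampling error of the leaf slope is $O(\mathcal E(A)/\sqrt{\log n})$. Summing over leaves and averaging over trees, Theorem 1(iii) gives $\int_Q(\bar\tau_{M,n}-\tau)\ge c_b\,\epsilon_n(\kappa)$.

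(ii) Condition on the partition, and let $d=q+\kappa/2$. By Taylor's formula, the standard deviation of $\tau$ under the uniform law on $A$ is at least $c\max_{j\in\mathcal H}h_j-C\mathcal E(A)/b$. Together with (13), this gives
$$\frac1{|A|}\int_A(\tau_A-\tau)^2\ge c\,\mathcal E(A)^2\ge c\,|A|^{2/d},$$
since the upper bound in (12) holds for every rectangle.

Let $N_1$ and $N_0$ count the treated and control observations in $A$. As $n|A|\ge1$, the event $\{N_0\ge1,\ 1\le N_1\le Cn|A|\}$ has probability at least $c$, for a large enough $C$. Given such counts, the difference of means has expectation $\tau_A$ and variance at least $\sigma^2/N_1$. Therefore,
$$\mathbb E\int_A(\check\tau_n-\tau)^2\ge c\,|A|\Big(|A|^{2/d}+\frac1{n|A|}\Big)\ge c\,|A|\,n^{-2/(2+d)} .$$
We conclude by summing over the rectangles. ∎

**Proof of Theorem 4.** The first claim is Theorem 1(i). Fix a tree and a grid cube $Q\subset K_b$, and let $A(\mathbf x)$ be the leaf of $\mathbf x$. Cutting a node $A$ on $k$ at position $t_A$ increases the integral of $\log(1/h_k)$ over $A$ by $|A|\,\mathrm{Ent}(t_A)$. Thus,
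$$\sum_{A\subset Q\text{ split on }k}|A|\,\mathrm{Ent}(t_A)=\int_Q\log\frac1{b\,h_k(A(\mathbf x))}\,d\mathbf x .$$
Let $\Lambda=\int_Q\log(1/\mathcal E(A(\mathbf x)))\,d\mathbf x$, which is at least $c_b\log n$. By Theorem 1(iii), the right side is $\Lambda+O_b(1)$ for $k\in\mathcal H$, and its sum over $k\in P$ is $\Lambda/2+O_b(1)$.

By Theorem 1(ii), $\mathrm{Ent}(t_A)$ equals $\log2$ in the first case and $\mathrm{Ent}(t_\star)$ in the second, up to $O(b^{-1/2})$. Finally, $N_A/N_Q=(1+O(1/b))\,|A|/|Q|$. The stated ratios thus hold within each tree and each cube, uniformly. They are preserved by summation. ∎

**Proof of Theorem 5.** We repeat the above arguments with $\mathcal P=\emptyset$ and $\mathcal E=\max_{j\in\mathcal H}h_j$. Let $e_n=r_n(r_n+r'_n)$. Since $|a|\le r_n$ and $|g|\le C(r_n+r_n')$, the last two terms of (6) are $O(e_n)$. The mean of $(\tilde W-\mathbb E_A\tilde W)^2$ in a child is $v(\mathbf x)+O(1/b+r_n^2)$, and $r_n\to0$. The concentration step only requires bounded variables. Thus (5) and (7) hold with an additional error $O(e_n)$.

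Every rectangle satisfies $|A|\le\mathcal E^q$, so that $\mathcal E^q\zeta^2\ge\log^2n/n$ and $\max(\mathcal E,\zeta)\ge\epsilon_n(0)$. Hence $e_n=o(\mathcal E+\zeta)$ uniformly, and (5) holds as stated. The proof of Theorem 1 and the first part of the proof of Theorem 2 then apply with $\kappa=\bar\kappa=0$.

For $\tau_{M,n}$, the leaf means of $\tilde W$ are $O_b(r_n+\epsilon_n(0))$, and those of $Z$ are $O_b(r_n+r_n'+\epsilon_n(0))$. Their covariance across trees is $O_b(e_n+\epsilon_n(0))$, which gives the claimed bound.

Finally, drop $j\notin\mathcal H$. Identity (6) still holds for cells defined by $\mathbf X^{(-j)}$, and its last two terms remain $O(e_n)$. Since $\tau$ does not depend on $X^{(j)}$, we may replace $v$ by $\mathbb E[v(\mathbf X)\mid\mathbf X^{(-j)}]$, and $f$ by the density of $\mathbf X^{(-j)}$. Both functions are smooth and positive, so the same proof applies. ∎
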